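\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Projective self-concordance without logarithmic homogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By a theorem of Hildebrand, a logarithmically homogeneous function on a convex cone is self-concordant precisely when its normalized restriction to an affine section is projectively self-concordant. We show that the passage from the cone to the section does not need homogeneity. Every self-concordant barrier with parameter $\nu$ on a cone determines a projectively self-concordant barrier with parameter $\sqrt\nu$ on the section. This value is sharp for our construction, and a refined estimate reduces to Hildebrand's in the homogeneous case. As a consequence, every barrier with parameter $\nu$ on a regular convex cone can be replaced by a logarithmically homogeneous one with parameter less than $\nu+3$. The construction of Freund, Jarre and Schaible gives a parameter larger than $9.48\,\nu$. The proof rests on two identities which hold on the hypersurface where the barrier and its Legendre transform take equal values.
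\end{abstract}

\section{Introduction}

The complexity bounds of interior-point methods are governed by the parameter of the barrier they use. We recall the basic notion from Nesterov and Nemirovski \cite{NN}. A closed convex set $X$ is called \emph{regular} if it contains no line and its interior $X^o$ is non-empty.

\begin{definition}
For a $C^3$ function $F$ on an open convex set $U$ consider the following conditions, where $x$ runs through $U$ and $h$ through all vectors:
\begin{itemize}
\item[(A1)] $F''(x)\succ0$, so that $\|h\|_x=\sqrt{F''(x)[h,h]}$ is a norm,
\item[(A2)] $F(x)\to+\infty$ as $x$ tends to a point of $\partial U$,
\item[(A3)] $|F'''(x)[h,h,h]|\le2\|h\|_x^3$,
\item[(A4)] $|F'(x)[h]|\le\sqrt\nu\,\|h\|_x$.
\end{itemize}
If all four hold on the interior of a regular convex set $X$, then $F$ is a \emph{self-concordant barrier} on $X$ with parameter $\nu$.
\end{definition}

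On a cone one usually asks in addition for \emph{logarithmic homogeneity} of degree $\nu$, that is, $F(\tau z)=F(z)-\nu\log\tau$ for $\tau>0$. Together with (A1) this implies (A4). Hildebrand \cite{H22} described what homogeneous self-concordant functions look like on an affine section of the cone.

\begin{definition}[\cite{H22}]
The \emph{affine metric} and the \emph{cubic form} of a $C^3$ function $f$ on an open convex set $U$ are the symmetric forms given by
\[ G[h,h]=f''[h,h]-(f'[h])^2,\qquad C[h,h,h]=f'''[h,h,h]-6f''[h,h]f'[h]+4(f'[h])^3. \]
Consider the conditions
\begin{itemize}
\item[(P1)] $G(x)\succ0$,
\item[(P2)] $f(x)\to+\infty$ as $x$ tends to a point of $\partial U$,
\item[(P3)] $|C(x)[h,h,h]|\le2\gamma\,(G(x)[h,h])^{3/2}$.
\end{itemize}
If all three hold on the interior of a regular convex set $X$, then $f$ is a \emph{projectively self-concordant barrier} on $X$ with parameter $\gamma$.
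\end{definition}

The \emph{conic extension} of a set $D\subset\mathbb R^n$, $n\ge1$, is $\{(t,x)\mid t>0,\ x/t\in D\}$. The main result of \cite{H22} is the following (Theorem 2 there, Theorem 1.5 in the arXiv version).

\begin{theorem}[Hildebrand]\label{thm:H}
Let $D$ be an open convex set with conic extension $K$, let $f\in C^3(D)$ and $\nu\ge2$. The function $F(t,x)=\nu(f(x/t)-\log t)$ satisfies (A1) and (A3) on $K$ if and only if $f$ satisfies (P1) and (P3) on $D$ with $\gamma=\frac{\nu-2}{\sqrt{\nu-1}}$.
\end{theorem}

The implication from $F$ to $f$ underlies the recent lower bounds on the barrier parameter in \cite{ZFD,PH}. It says nothing about barriers on $K$ which are not homogeneous, and so leaves open whether these can be substantially better.

To our knowledge, the best dimension-free answer so far comes from Freund, Jarre and Schaible \cite{FJS}; see also \cite{Nes06}. If $F$ satisfies (A1), (A3), (A4) on an open convex set, they show that $\vartheta F(x/t)-\nu^+\log t$ is self-concordant for suitable $\vartheta,\nu^+$. The least value of $\nu^+$ which works for all $F$ lies between $\frac{256}{27}\nu\approx9.48\,\nu$ and $24.37\,\nu$, depending on $\nu\geq1$. If $F$ is a barrier on a regular cone, one may substitute for $t$ a linear function from the interior of the dual cone, and obtains a homogeneous barrier on the same cone with parameter $\nu^+$. In \cite{H22} the factor $\nu^+/\nu$ serves as the measure of the gap between affine and projective self-concordance.

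We prove that on a cone no factor has to be lost. For a function $F$ on a cone put
\[ q(z)=-F'(z)[z],\qquad \Sigma=\{z\mid F(z)+\tfrac12q(z)=0\}. \]
Thus $F$ is logarithmically homogeneous of degree $\nu$ exactly if $q\equiv\nu$. We call $\Sigma$ the \emph{self-dual hypersurface} of $F$.

\begin{theorem}\label{thm:main}
Let $D$ be an open convex set with conic extension $K$. Let $F\in C^3(K)$ satisfy (A1) and (A3), and suppose that $q(z)>0$ and $\lim_{\tau\to0}F(\tau z)=+\infty$ for all $z\in K$. Then for every $z\in K$ there is a unique $\lambda(z)>0$ with $\lambda(z)z\in\Sigma$, and the functions
\begin{equation}\label{Phi}
\Phi(z)=\log\lambda(z)-\tfrac12\log q(\lambda(z)z),\qquad f(x)=\Phi(1,x)
\end{equation}
are of class $C^3$. Suppose further that $q\le\nu$ on $\Sigma$.
\begin{itemize}
\item[(a)] The function $f$ satisfies (P1) and (P3) on $D$ with $\gamma=\sqrt\nu$.
\item[(b)] If $\nu\ge2$, and $|q'(z)[h]|\le\delta\|h\|_z$, $|q''(z)[h,h]|\le\delta\|h\|_z^2$ for all $z\in\Sigma$, $h\in\mathbb R^{n+1}$, then (P3) also holds with $\gamma=\frac{\nu-2+8\delta}{\sqrt{\nu-1}}$.
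\end{itemize}
\end{theorem}

If $F$ is homogeneous of degree $\nu$, then $\Phi-F/\nu$ is constant and we may take $\delta=0$. Hence (b) contains the implication from $F$ to $f$ in Theorem \ref{thm:H}. Part (a) puts no restriction on the derivatives of $q$, and yet raises $\gamma^2$ only from $\nu-3+\frac1{\nu-1}$ to $\nu$. Extending $f$ back to the cone yields the following result.

\begin{theorem}\label{thm:hom}
Let $\mathcal K\subset\mathbb R^{n+1}$ be a regular convex cone and $F$ a self-concordant barrier on $\mathcal K$ with parameter $\nu$. Then $\hat\nu\Phi$ is a logarithmically homogeneous self-concordant barrier on $\mathcal K$ with parameter
\begin{equation}\label{nuhat}
\hat\nu=\tfrac12\left(\nu+4+\sqrt{\nu^2+4\nu}\right)<\nu+3.
\end{equation}
The same is true if (A4) is replaced by the weaker condition $0<q\le\nu$ on $\mathcal K^o$.
\end{theorem}

The number \eqref{nuhat} is the solution $\hat\nu\ge2$ of $\frac{\hat\nu-2}{\sqrt{\hat\nu-1}}=\sqrt\nu$. Denote by $\nu(\mathcal K)$ the infimum of the parameters of \emph{all} self-concordant barriers on $\mathcal K$, and by $\gamma(X)$ the infimum of the parameters of the projectively self-concordant barriers on $X$. The equivalence in Theorem \ref{thm:H} then has a counterpart in which homogeneity does not appear.

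\begin{corollary}
Let $X$ be a bounded regular convex set and $\mathcal K$ the closure of its conic extension. Then
\[ \gamma(X)^2\le\nu(\mathcal K)<\gamma(X)^2+3. \]
\end{corollary}

\emph{Proof:}
A barrier on $\mathcal K$ with parameter $\nu$ gives a function $f$ on $X^o$ which satisfies (P1), (P3) with $\gamma=\sqrt\nu$ by Theorem \ref{thm:main}, and (P2) by Theorem \ref{thm:hom}. This is the first inequality.

Let now $f$ be a projectively self-concordant barrier on $X$ with parameter $\gamma$, and let $\hat\nu$ be given by \eqref{nuhat} with $\nu=\gamma^2$. The function $\hat\nu(f(x/t)-\log t)$ satisfies (A1), (A3) by Theorem \ref{thm:H}, and (A4) with parameter $\hat\nu$ by homogeneity. It satisfies (A2) because of (P2) and because $f$ is bounded below. The second inequality follows as $\gamma\to\gamma(X)$, since $\hat\nu$ is continuous in $\nu$.
\qed

\medskip

The construction has a known geometric background. The links between logarithmically homogeneous functions, centro-affine hypersurfaces and conical Lagrangian submanifolds are treated in \cite{H15,Fox}. The expression $2F+q=2F-F'[z]$ is, up to normalization, a primitive of the symmetric Liouville form on the graph of $F'$, and passing to a level set of such a primitive is a standard way to obtain Legendrian submanifolds. The same expression serves as the Lagrangian potential in the conification of special K\"ahler manifolds \cite{CDM}. What we add is its use in controlling self-concordance. The proofs below need none of this geometry.

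In Section \ref{sec:main} we prove Theorem \ref{thm:main}. In Section \ref{sec:hom} we deduce Theorem \ref{thm:hom} and compute the derivatives of the new barrier. In Section \ref{sec:dual} we show that the construction commutes with the Legendre transformation. Section \ref{sec:ex} contains examples, in particular for the sharpness of the value $\sqrt\nu$. Section \ref{sec:out} lists what remains open.

\section{Projective self-concordance and the self-dual hypersurface}\label{sec:main}

Throughout this section $F$ is as in Theorem \ref{thm:main}. Put $W=F+\frac12q$ and $m(z)=F''(z)[z,z]$. The functions $q$ and $W$ are of class $C^2$, and at a point $z$ we have
\begin{equation}\label{dq}
q'[h]=-F'[h]-F''[z,h],\qquad q''[h,h]=-2F''[h,h]-F'''[z,h,h],
\end{equation}
\begin{equation}\label{dW}
W'[h]=\tfrac12\left(F'[h]-F''[z,h]\right),\qquad W'[z]=-\tfrac12(q+m)<0.
\end{equation}

\begin{lemma}\label{lem:surface}
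The set $\Sigma$ is a $C^2$ hypersurface which meets every ray of $K$ exactly once, and transversally. The function $\Phi$ is of class $C^3$ and logarithmically homogeneous of degree 1. On $\Sigma$ we have $F'=q\,\Phi'$.
\end{lemma}

\emph{Proof:}
By \eqref{dW} the function $\tau\mapsto W(\tau z)$ is strictly decreasing. It tends to $+\infty$ as $\tau\to0$, because $W>F$. Put $\varphi(\tau)=F(\tau z)$. By (A3) the function $(\varphi'')^{-1/2}$ has Lipschitz constant 1, so for $\tau\ge1$
\[ m(\tau z)=\tau^2\varphi''(\tau)\ge\frac{\tau^2}{(\tau-1+m(z)^{-1/2})^2}. \]
The right-hand side tends to 1. Hence $\tau\frac{d}{d\tau}W(\tau z)\le-\frac14$ for large $\tau$, and $W(\tau z)\to-\infty$ as $\tau\to+\infty$. So $\lambda(z)$ exists and is unique. By \eqref{dW} and the implicit function theorem $\lambda$, $\Sigma$ and $\Phi$ are of class $C^2$, and $\Sigma$ is transversal to the rays. From $\lambda(\tau z)=\lambda(z)/\tau$ we get $\Phi(\tau z)=\Phi(z)-\log\tau$.

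Let $z\in\Sigma$ and $h\in T_z\Sigma$. Then $W'[h]=0$, and \eqref{dq}, \eqref{dW} give
\begin{equation}\label{tangent}
F'[h]=F''[z,h]=-\tfrac12q'[h].
\end{equation}
On $\Sigma$ we have $\Phi=-\frac12\log q$, and therefore $q\,\Phi'[h]=F'[h]$. Also $q\,\Phi'[z]=-q=F'[z]$. By transversality $F'=q\,\Phi'$ at $z$. For arbitrary $z\in K$ homogeneity now yields
\[ \Phi'(z)=\frac{\lambda(z)\,F'(\lambda(z)z)}{q(\lambda(z)z)}. \]
The right-hand side is of class $C^2$, so $\Phi$ is of class $C^3$.
\qed

\medskip

Let $G_\Phi$ and $C_\Phi$ be the affine metric and the cubic form of $\Phi$ on $K$. The next lemma is the core of the argument.

\begin{lemma}\label{lem:identities}
For all $z\in\Sigma$ and $h\in T_z\Sigma$ we have, at the point $z$,
\[ q\,G_\Phi[h,h]=F''[h,h]+\frac{(F'[h])^2}{q},\qquad q\,C_\Phi[h,h,h]=F'''[h,h,h]. \]
\end{lemma}

\emph{Proof:}
Take a $C^2$ curve $z(\tau)$ in $\Sigma$ which passes through the given point with velocity $h$. For any $C^3$ function $\Psi$ the gradient $g(\tau)=\Psi'(z(\tau))$ obeys $\dot g=\Psi''\dot z$ and $\ddot g=\Psi'''[\dot z,\dot z,\cdot]+\Psi''\ddot z$. Therefore
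\begin{equation}\label{curve}
\Psi''[\dot z,\dot z]=\langle\dot g,\dot z\rangle,\qquad \Psi'''[\dot z,\dot z,\dot z]=\langle\ddot g,\dot z\rangle-\langle\dot g,\ddot z\rangle.
\end{equation}
Along the curve put $p=\Phi'$, $a_1=\langle p,\dot z\rangle$, $a_2=\Phi''[\dot z,\dot z]$, $a_3=\Phi'''[\dot z,\dot z,\dot z]$ and $r=\langle p,\ddot z\rangle$. Then $\dot a_1=a_2+r$. Since $q=e^{-2\Phi}$ on $\Sigma$, we have
\[ \dot q=-2qa_1,\qquad \ddot q=4qa_1^2-2q(a_2+r). \]
By Lemma \ref{lem:surface} the gradient of $F$ along the curve is $qp$. Applying \eqref{curve} to $F$ and to $\Phi$ we find
\begin{align*}
F''[\dot z,\dot z]&=\dot qa_1+qa_2=q(a_2-a_1^2)-qa_1^2,\\
F'''[\dot z,\dot z,\dot z]&=\langle\ddot qp+2\dot q\dot p+q\ddot p,\dot z\rangle-\langle\dot qp+q\dot p,\ddot z\rangle\\
&=\ddot qa_1+2\dot qa_2-\dot qr+qa_3=q\,(a_3-6a_2a_1+4a_1^3).
\end{align*}
As $qa_1=F'[\dot z]$, these are the two identities.
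\qed

\begin{remark}
The coefficient $\frac12$ in the definition of $\Sigma$ matters. For the homogeneous function of degree 1 which vanishes on the level set $\{F=0\}$, the same calculation gives $F'''[h,h,h]=q\,C[h,h,h]+3q'[h]\,G[h,h]$. The last term would make the estimate depend on $q'$.
\end{remark}

For part (b) we need that on $T_z\Sigma$ condition (A3) holds with room to spare when $\delta$ is small.

\begin{lemma}\label{lem:delta}
Under the assumptions of Theorem \ref{thm:main}(b), for all $z\in\Sigma$ and $h\in T_z\Sigma$
\[ |F'''(z)[h,h,h]|\le2\sigma(\nu-2+8\delta)\|h\|_z^3,\qquad \sigma=\frac1{\sqrt{\nu(\nu-1)}}. \]
\end{lemma}

\emph{Proof:}
If $\delta>\frac15$, then $\nu-2+8\delta>\nu-\frac12>\sigma^{-1}$ and the claim follows from (A3). So let $\varepsilon=\frac\delta2\le\frac1{10}$. We may assume that $\|h\|_z=1$ and $T=F'''[h,h,h]\ge0$. Note that $\sigma^2\le\frac12$ and $\nu\sigma^2\le1$.

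Put $b=F''[z,h]$. By \eqref{tangent} we have $|b|\le\varepsilon$. By \eqref{dq} we have $m=q-q'[z]\le\nu+2\varepsilon\sqrt m$. This implies first $\sqrt m\le\sqrt\nu+2\varepsilon$ and then $m\le\nu+3\varepsilon\sqrt\nu$. The second relation in \eqref{dq} gives $-F'''[z,w,w]\ge2(1-\varepsilon)\|w\|_z^2$ for every vector $w$. Keeping the base point $z$ fixed and setting $w=h-\tau z$, we obtain
\[ \frac d{d\tau}F'''[w,w,w]=-3F'''[z,w,w]\ge6(1-\varepsilon)(1-2b\tau+m\tau^2). \]
Integrate over $[0,\sigma]$ and apply (A3) to the vector $h-\sigma z$. The result is
\[ \frac T2\le E(b,m):=N^3-(1-\varepsilon)(3\sigma-3b\sigma^2+m\sigma^3),\qquad N=\sqrt{1-2b\sigma+m\sigma^2}. \]
For $|b|\le\varepsilon$ and $m\ge0$ we have $N^2\ge\frac45>\sigma^2$, and hence
\[ \frac{\partial E}{\partial b}=-3\sigma\big(N-(1-\varepsilon)\sigma\big)<0,\qquad \frac{\partial E}{\partial m}=\sigma^2\big(\tfrac32N-(1-\varepsilon)\sigma\big)>0. \]
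It is thus enough to bound $E$ at $b=-\varepsilon$, $m=\nu+3\varepsilon\sqrt\nu$. Put $N_0=\sqrt{1+\nu\sigma^2}=\nu\sigma$. At this point $N^2\le N_0^2+5\varepsilon\sigma\le\frac52<(\frac85)^2$, so $N^3\le N_0^3+12\varepsilon\sigma$ by the mean value theorem. The subtracted term in $E$ is at least $(1-\varepsilon)(3\sigma+\nu\sigma^3)\ge3\sigma+\nu\sigma^3-4\varepsilon\sigma$. Finally,
\[ N_0^3-3\sigma-\nu\sigma^3=\sigma\left(\frac{\nu^2}{\nu-1}-3-\frac1{\nu-1}\right)=\sigma(\nu-2). \]
Altogether $\frac T2\le\sigma(\nu-2+16\varepsilon)$, as claimed.
\qed

\medskip

\emph{Proof} (of Theorem \ref{thm:main}):
The assertions on $\lambda$ and on smoothness are contained in Lemma \ref{lem:surface}. Homogeneity of $\Phi$ gives, at every $z\in K$,
\[ \Phi'[z]=-1,\qquad\Phi''[z,h]=-\Phi'[h],\qquad\Phi'''[z,h,h]=-2\Phi''[h,h]. \]
It follows that $G_\Phi[z,h]=0$ and
\[ C_\Phi[z,h,h]=\Phi'''[z,h,h]-2\Phi''[h,h]\Phi'[z]-4\Phi''[z,h]\Phi'[h]+4\Phi'[z](\Phi'[h])^2=0 \]
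for all $h$. So the values of both forms do not change if a multiple of the base point is added to $h$. Neither do they change if the base point and $h$ are multiplied by the same positive number.

Let $x\in D$ and $v\in\mathbb R^n\setminus\{0\}$, and write $\lambda=\lambda(1,x)$. Put $z=(\lambda,\lambda x)\in\Sigma$ and choose $\alpha$ such that $h=(0,\lambda v)+\alpha z\in T_z\Sigma$. Then $h\ne0$. By the above and by Lemma \ref{lem:identities}, the forms $G,C$ of $f$ satisfy
\[ G(x)[v,v]=G_\Phi(z)[h,h]\ge\frac{\|h\|_z^2}{q(z)}>0,\qquad C(x)[v,v,v]=C_\Phi(z)[h,h,h]=\frac{F'''(z)[h,h,h]}{q(z)}. \]
This proves (P1). Since $q(z)\le\nu$, it also shows that
\[ \frac{|C(x)[v,v,v]|}{2(G(x)[v,v])^{3/2}}\le\sqrt\nu\;\frac{|F'''(z)[h,h,h]|}{2\|h\|_z^3}. \]
Now (a) follows from (A3), and (b) from Lemma \ref{lem:delta}.
\qed

\section{Construction of logarithmically homogeneous barriers}\label{sec:hom}

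\emph{Proof} (of Theorem \ref{thm:hom}):
We first recall why a barrier satisfies $0<q\le\nu$. By (A4) the positive function $\psi(\tau)=\exp(-F(\tau z)/\nu)$ is concave on $(0,+\infty)$. It is therefore non-decreasing, and $\psi'(1)\le\psi(1)$. The latter inequality says that $q(z)\le\nu$. The function $\tau\mapsto F(\tau z)$ is non-increasing and strictly convex, so $q(z)>0$. From now on we use only (A1)--(A3) and these bounds on $q$.

In suitable linear coordinates $\mathcal K^o$ is the conic extension of an open convex set. The origin lies in $\partial\mathcal K$, so $F(\tau z)\to+\infty$ as $\tau\to0$, and Theorem \ref{thm:main}(a) applies. We have $\Phi(t,x)=f(x/t)-\log t$ and $\frac{\hat\nu-2}{\sqrt{\hat\nu-1}}=\sqrt\nu$. By Theorem \ref{thm:H} the function $\hat\nu\Phi$ satisfies (A1) and (A3). Being homogeneous, it satisfies (A4) with parameter $\hat\nu$.

It remains to verify (A2). Let $y_k\in\mathcal K^o$ converge to $y\in\partial\mathcal K$, and put $\lambda_k=\lambda(y_k)$. Then $F(\lambda_ky_k)=-\frac12q(\lambda_ky_k)<0$. If a subsequence of $\lambda_k$ had a finite limit $\lambda_*\ge0$, the corresponding points $\lambda_ky_k$ would converge to $\lambda_*y\in\partial\mathcal K$, contradicting (A2) for $F$. Hence $\lambda_k\to+\infty$, and $\Phi(y_k)\ge\log\lambda_k-\frac12\log\nu\to+\infty$.
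\qed

\medskip

\emph{Evaluation:} To evaluate $\Phi$ at $y$ one solves the monotone scalar equation $W(\lambda y)=0$. At $z=\lambda y$ we then have
\[ q\,\Phi'=F',\qquad q\,\Phi''=F''+\frac2qF'F'^T-\frac{ww^T}{q+m},\qquad w=F''z-F'. \]
Indeed, $w$ annihilates $T_z\Sigma$ by \eqref{tangent}, so the two sides of the second equation agree on $T_z\Sigma\times T_z\Sigma$ by Lemma \ref{lem:identities}. Moreover, both are symmetric and map $z$ to $-F'$. Finally $\Phi'(y)=\lambda\Phi'(z)$ and $\Phi''(y)=\lambda^2\Phi''(z)$. Up to scaling, the new Hessian is thus a modification of rank at most two of a Hessian of $F$.

\medskip

\emph{Conic extension of a cone:} Let the set $X$ itself be a regular cone of dimension at least 2, with a barrier of parameter $\nu$. The closure of its conic extension is $\mathbb R_+\times X$. This cone carries the homogeneous barrier $\hat\nu\Phi(x)-\log t$, whose parameter is less than $\nu+4$. For such sets this replaces the value $\nu^+>\frac{256}{27}\nu$ of \cite{FJS}. There is no conflict with the optimality of $\nu^+$, which refers to extensions of a multiple of the given function.

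\section{Duality}\label{sec:dual}

Let $F$ be a self-concordant barrier with parameter $\nu$ on a regular convex cone $\mathcal K\subset\mathbb R^{n+1}$, let $\mathcal K^*$ be the dual cone, and put $F_*(s)=\sup_z(-\langle s,z\rangle-F(z))$. We use the following facts from \cite[Section 2.4]{NN}. The function $F_*$ is finite exactly on the interior of $\mathcal K^*$ and satisfies (A1)--(A3) there. The map $z\mapsto s=-F'(z)$ is a bijection between the interiors of the two cones, with inverse $-F_*'$. Condition (A4) for $F_*$ is not among these facts, and we shall not need it.

At corresponding points we have
\[ q_*(s):=-F_*'(s)[s]=\langle s,z\rangle=q(z),\qquad F(z)+F_*(s)=-q(z). \]
Hence $W(z)=\frac12(F(z)-F_*(s))$. So $\Sigma$ consists of the points where the primal and the dual function agree, and $-F'$ maps it onto the self-dual hypersurface $\Sigma_*$ of $F_*$. This explains the name. Since $0<q_*\le\nu$, the last assertion of Theorem \ref{thm:hom} applies to $F_*$.

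\begin{theorem}
Let $\Psi$ be obtained from $F_*$ in the way $\Phi$ is obtained from $F$ in \eqref{Phi}. Then $\hat\nu\Psi$ is a logarithmically homogeneous self-concordant barrier on $\mathcal K^*$ with parameter $\hat\nu$, and $\Psi=\Phi_*+1$.
\end{theorem}

\emph{Proof:}
Only the last relation is left to prove. Let $z\in\Sigma$, $s=-F'(z)\in\Sigma_*$ and $q=q(z)$. The function $\Phi$ is convex and $-\Phi'(z)=s/q$. Therefore
\[ \Phi_*(s/q)=-1-\Phi(z)=-1+\tfrac12\log q,\qquad \Psi(s/q)=\Psi(s)+\log q=\tfrac12\log q. \]
Both $\Phi_*$ and $\Psi$ are logarithmically homogeneous of degree 1, and every interior ray of $\mathcal K^*$ contains a point of the form $s/q$.
\qed

\medskip

Applying this to barriers on $\mathcal K$ and on $\mathcal K^*$ whose parameters approach the infimum, we obtain the following.

\begin{corollary}
Every regular convex cone $\mathcal K\subset\mathbb R^{n+1}$ satisfies $|\nu(\mathcal K)-\nu(\mathcal K^*)|<3$. \qed
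\end{corollary}

\section{Examples}\label{sec:ex}

\emph{An oscillating barrier:} One might try to homogenize $F$ by taking a limit of $F(\tau z)-F(\tau z_0)$ as $\tau\to0$ or $\tau\to+\infty$. This fails in general. For small $\varepsilon\ne0$ the function $-2\log z_1-2\log z_2+\varepsilon\sin\log z_1$ is a barrier on $\mathbb R_+^2$ with parameter 5. Indeed, the first three derivatives of the last term are $O(\varepsilon)$ in the local norm of the unperturbed function, uniformly in $z$. Up to an additive constant, a dilation only shifts the phase of the sine, so no limit point is homogeneous.

\medskip

\emph{Sharpness:} The parameter in Theorem \ref{thm:main}(a) cannot be lowered, even for barriers.

\begin{lemma}\label{lem:sharp}
Let $\nu>2$ and $0\le\gamma<\sqrt\nu$. There is a self-concordant barrier on $\mathbb R_+^2$ with parameter $\nu$ for which the function $f$ in \eqref{Phi} violates (P3) with parameter $\gamma$.
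\end{lemma}

\emph{Proof:}
Choose $\mu\in(2,\nu)$ and $\theta\in(\sqrt{2/\mu},1)$ such that $\theta\sqrt\mu>\gamma$. The function $F_0(z)=-\frac\mu2(1+\log z_1+\log z_2)$ satisfies (A4) with parameter $\mu$, and (A3) with $2\theta$ in place of 2. Put $\bar z=(1,1)$ and $v=\mu^{-1/2}(1,-1)$. For $F_0$ we have, at $\bar z$,
\begin{equation}\label{jet}
q=\mu,\qquad W=0,\qquad F_0'[v]=F_0''[\bar z,v]=0,\qquad F_0''[v,v]=1.
\end{equation}
Define the cubic polynomials
\[ Q_0(h)=F_0'''(\bar z)[h,h,h],\qquad Q_1(h)=2\theta\,(F_0''(\bar z)[v,h])^3. \]
Both are bounded in absolute value by $2\theta(F_0''(\bar z)[h,h])^{3/2}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,-2]$ and to 0 on $[-1,+\infty)$. For $k\ge1$ put $\chi_k(y)=\chi(k^{-1}\log|y|)$, $\chi_k(0)=1$, and
\[ F_k(\bar z+y)=F_0(\bar z+y)+\tfrac16\chi_k(y)\big(Q_1(y)-Q_0(y)\big). \]
Then $F_k=F_0$ outside the disc $|y|\le e^{-k}$. The derivatives of $\chi_k$ of order $j=1,2,3$ are $O(k^{-1}|y|^{-j})$. Hence $F_k-F_0\to0$ in the $C^2$ norm, and uniformly on the disc
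\[ F_k'''(\bar z+y)[h,h,h]=(1-\chi_k(y))Q_0(h)+\chi_k(y)Q_1(h)+O(k^{-1})|h|^3. \]
As $\theta<1$ and $\mu<\nu$, for large $k$ the function $F_k$ is a self-concordant barrier with parameter $\nu$.

The value and the first two derivatives of $F_k$ at $\bar z$ are those of $F_0$, so \eqref{jet} holds for $F_k$. Thus $\bar z$ lies on its self-dual hypersurface and $v$ is tangent to it. Moreover, $F_k'''(\bar z)[v,v,v]=Q_1(v)=2\theta$. Lemma \ref{lem:identities} gives $G_\Phi[v,v]=1/\mu$ and $C_\Phi[v,v,v]=2\theta/\mu$. As in the proof of Theorem \ref{thm:main}, these are also the values of the forms $G,C$ of $f$ on a suitable vector. On this vector $C/(2G^{3/2})=\theta\sqrt\mu>\gamma$.
\qed

\section{Outlook}\label{sec:out}

The best projective parameter of a convex body determines the best parameter of an arbitrary barrier on the cone over it up to an additive constant. Consequently every lower bound for logarithmically homogeneous barriers on a cone holds, after subtracting 3, for all barriers. For upper bounds it suffices to exhibit a function satisfying (A1)--(A3) and $0<q\le\nu$. Neither homogeneity nor (A4) has to be checked.

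Two questions are not settled here. First, Lemma \ref{lem:sharp} concerns the construction \eqref{Phi} only. We do not know a cone on which some barrier has a smaller parameter than all homogeneous ones, and we have shown only that such an advantage is less than 3. Second, our argument starts from a function on the cone. If a barrier is given only on a bounded section $X$, we do not improve the factor $\frac{256}{27}$. By our results, it tends to 1 for the best possible construction if and only if the cone over $X$ always admits some barrier, homogeneous or not, with parameter $(1+o(1))\nu$ as $\nu\to\infty$.

\end{document}
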